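# HOW SMALL CAN THE LIE ALGEBRA OF A HAMMING WEIGHT PRESERVING ANSATZ BE FOR WORST-CASE GROUND STATE ENERGY ESTIMATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hamming Weight (HW) preserving circuits act in a subspace of dimension $d_k=\binom nk$. From experiments on molecules, Yan et al. (2024a) concluded that ground state energy estimation needs a Dynamical Lie Algebra (DLA) of dimension somewhere between $n(n-1)/2$ and $d_k(d_k-1)/2$. We study the worst-case version of this question, in which one ansatz, with a fixed initial state and unlimited depth, must handle every real two-body Hamiltonian of norm at most one. Among ansätze containing at least one gate on a bounded number of qubits, the least DLA dimension that achieves a sufficiently small inverse-polynomial error is $d_k^{1+o(1)}$, as $k\to\infty$ with $k\le n/2$. The lower bound uses no complexity assumption and leaves all other generators arbitrary. The matching construction uses non-local generators. For real ansätze and zero error we determine the least dimension exactly. It is $\Theta(d_k^2)$, and it equals $d_k(d_k-1)/2$ whenever $d_k$ is odd.

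## 1 INTRODUCTION

Variational Quantum Algorithms (VQAs) are often designed around the dimension of their DLA. This dimension bounds the rank of the quantum Fisher information (Larocca et al., 2023), and for suitable observables it controls the variance of the loss (Ragone et al., 2024). It is therefore natural to look for the smallest DLA that still solves a given task.

Yan et al. (2024a) examined this for HW preserving ansätze. On their molecules, Reconfigurable Beam Splitter (RBS) gates on a ring, with DLA dimension $n(n-1)/2$, failed to find the ground energy. Fully connected RBS gates, with dimension $d_k(d_k-1)/2$, succeeded. They inferred that the task is much easier than unitary approximation, and placed the required dimension between these two values.

This interval is exponentially wide, and its lower end looks plausible. Two-body Hamiltonians have only $O(n^4)$ coefficients, so counting cannot exclude an algebra of polynomial dimension. We exclude it by using the fact that all states of an ansatz lie on one group orbit. **The contributions are as follows.**

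1) For every $\gamma>0$ and large $k\le n/2$, an ansatz that contains one local gate and solves all real two-body Hamiltonians to a sufficiently small inverse-polynomial error has DLA dimension at least $d_k^{1-\gamma}$ (Theorem 3.3). To our knowledge, no superpolynomial bound was known in this generality.

2) For any inverse-polynomial error $\epsilon$ and large $k\le n/2$, we construct such an ansatz with dimension $O(nd_k/\epsilon)$, using non-local generators alongside an RBS gate (Theorem 3.4). The exponent one is therefore optimal.

3) For real ansätze and zero error, we find the exact minimum for all $2\le k\le n-2$ (Theorem 3.6). It is within a factor of four of the upper end of the interval.

## 2 PRELIMINARIES

This section fixes the class of Hamiltonians and defines the error of an ansatz. Related work is discussed in Apx. A.

### 2.1 HAMMING WEIGHT SUBSPACE AND TWO-BODY HAMILTONIANS

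The HW subspace is spanned by the states $|x\rangle$, where $x\in\{0,1\}^n$ has weight $k$. We abbreviate $d_k$ to $d$ and assume $2\le k\le n/2$ unless stated otherwise. Qubits are identified with orbitals by the Jordan–Wigner map, with annihilation operators $a_\mu$ and occupations $\hat n_\mu=a_\mu^\dagger a_\mu$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for Schatten norms.

**Definition 2.1** *Real two-body Hamiltonians: An operator on the HW subspace is real two-body if it is a real linear combination of products of at most two operators $a_\mu^\dagger a_\nu$. The set $\mathcal F$ consists of the Hermitian ones with norm at most one.*

Since $\sum_\mu\hat n_\mu=k$, these operators span a space of dimension at most $n^4$.

### 2.2 DYNAMICAL LIE ALGEBRA AND WORST-CASE ERROR

An ansatz consists of Hermitian generators $H_1,\dots,H_P$ on the HW subspace and an initial state $\psi_0$ in that subspace. Its DLA $\mathfrak g$ is the real Lie algebra generated by $iH_1,\dots,iH_P$. Circuits of all depths form the connected group $\mathbb G$ with Lie algebra $\mathfrak g$. The ansatz is *real* if $\psi_0$ and the matrices in $\mathfrak g$ are real, as for RBS circuits started from a basis state.

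**Definition 2.2** *Worst-case error: With $E_0(H)$ the least eigenvalue of $H$,*

$$\mathrm{err}(\mathfrak g,\psi_0)=\sup_{H\in\mathcal F}\Big(\inf_{U\in\mathbb G}\langle\psi_0|U^\dagger HU|\psi_0\rangle-E_0(H)\Big).\tag{1}$$

This definition grants unlimited depth and a perfect optimizer. We will also use the space of Hermitian operators $\mathcal X=i\mathfrak g+\mathbb RI$, which is invariant under conjugation by $\mathbb G$.

## 3 THE DLA DIMENSION REQUIRED FOR GROUND STATES

In this section we first isolate the one property of a gate that the lower bound needs. We then state the lower bound, the matching construction and the exact result.

### 3.1 CONTRAST OF AN ANSATZ

**Definition 3.1** *Contrast: For $x$ uniform among the strings of weight $k$,*

$$\sigma(\mathfrak g)=\max\big\{\operatorname{Var}_x\langle x|X^2|x\rangle:\ X\in\mathcal X,\ \|X\|\le1\big\}.\tag{2}$$

We say that $\mathfrak g$ *contains an $r$-site gate* if some non-scalar $X\in i\mathfrak g$ is supported on a set $W$ of at most $r$ sites. Here $X$ may be a HW preserving operator on the qubits of $W$, or a polynomial in the $a_\mu^\dagger a_\nu$ with $\mu,\nu\in W$. The RBS, BS and XY gates have $r=2$, and UCCSD excitations have $r\le4$.

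**Lemma 3.2** *If $\mathfrak g$ contains an $r$-site gate, $r\le k$ and $n\ge32$, then $\sigma(\mathfrak g)\ge n^{-2r}$.*

*Proof.* Let $f_1,\dots,f_M$ be an orthonormal basis, under the uniform measure, of the polynomials of degree at most $r$ on strings of weight $k$. The sum $\sum_i f_i^2$ is permutation invariant, so it equals $M\le(n+1)^r$. By Cauchy–Schwarz, if such a polynomial $f$ has two values differing by $\Delta$, then

$$\operatorname{Var}f\ge\frac{\Delta^2}{4(n+1)^r}.\tag{3}$$

Subtract a scalar from the gate so that it annihilates the strings that are empty on $W$, and normalize it. Then $f(x)=\langle x|X^2|x\rangle$ depends only on the pattern of $x$ on $W$, and all patterns occur. It vanishes on the empty pattern. Its sum over patterns is the trace of the squared local matrix, which is at least one. So Eq. 3 applies with $\Delta\ge2^{-r}$. ∎

Extensive generators can also have large contrast. For the ring XY-mixer divided by $n$, $f(x)$ is $n^{-2}$ times the number of unequal neighbouring bits, and Eq. 3 gives $\sigma\ge n^{-7}$.

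### 3.2 THE LOWER BOUND

**Theorem 3.3** *There is an absolute constant $C$ with the following property. For every $\gamma>0$ and integer $b\ge1$ there is $k_0$ such that, for $k_0\le k\le n/2$, every ansatz with $\sigma(\mathfrak g)\ge n^{-b}$ and $\mathrm{err}(\mathfrak g,\psi_0)\le n^{-Cb}$ satisfies*

$$\dim\mathfrak g\ge d_k^{\,1-\gamma}.\tag{4}$$

The proof is in Apx. B and has three stages.

- Two particles and $O(n^{4/5})$ orbitals suffice to place pseudorandom signs on a spread-out Slater determinant, so that the result $\phi$ is close to a two-body ground state.
- If $\mathfrak g$ is small, some choice of signs makes $\phi$ indistinguishable from a mixture of basis states by any observable $X^2$ with $X\in\mathcal X$ and $\|X\|\le1$.
- Basis states are also ground states, so $\mathbb G$ can move each of them close to $\phi$. Alternately splitting $\phi$ into basis states and moving them back increases a bounded entropy potential at every round, which is impossible.

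### 3.3 A MATCHING CONSTRUCTION

**Theorem 3.4** *For every $c\ge1$ there is $k_0$ such that the following holds for $k_0\le k\le n/2$ and $\epsilon=n^{-c}$. Some real ansatz starts from the Hartree–Fock state $|1^k0^{n-k}\rangle$, contains the RBS gate on the first two qubits, and satisfies*

$$\mathrm{err}(\mathfrak g,\psi_0)\le\epsilon,\qquad\dim\mathfrak g=O(nd_k/\epsilon).\tag{5}$$

The ansatz rotates independently inside many small, randomly chosen subspaces. The proof is in Apx. C.

We have $d\ge(n/k)^k\ge2^k$ and $\log n\le(1+\log_2k)\log(n/k)$. Hence

$$n=d^{\,o(1)}\quad\text{as }k\to\infty,\text{ uniformly in }n\ge2k.\tag{6}$$

Lemma 3.2 and the two theorems now determine the exponent.

**Corollary 3.5** *Fix $r\ge2$ and $c\ge2Cr$. Among ansätze that contain an $r$-site gate and have error at most $n^{-c}$, the least DLA dimension is $d_k^{1+o(1)}$ as $k\to\infty$ with $n\ge2k$.*

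### 3.4 EXACT GROUND STATE ENERGY ESTIMATION

For real ansätze, the quadratic saving of Theorem 3.4 disappears at zero error. No assumption on the contrast is needed here.

**Theorem 3.6** *Let $2\le k\le n-2$. The least DLA dimension of a real ansatz with $\mathrm{err}(\mathfrak g,\psi_0)=0$ is*

$$D_0(d_k)=\begin{cases}d_k(d_k-1)/2&d_k\text{ odd},\\ d_k^2/4-1&d_k\equiv2\pmod4,\\ d_k(d_k+2)/8&d_k\equiv0\pmod4.\end{cases}\tag{7}$$

The proof, in Apx. D, shows that a closed orbit containing all nondegenerate two-body ground states is the whole real sphere.

## 4 CONSEQUENCES FOR THE BENCHMARK SUBSPACES

Tab. 1 evaluates Eq. 7 on the subspaces used by Yan et al. (2024a). Each column concerns all of $\mathcal F$ in that subspace, and the molecule serves only as a label.

Table 1: Least DLA dimension of an exact real ansatz, between the two ends of the proposed interval.

| Subspace of | H₂ | LiH-8 | LiH | H₂O | NH₃ |
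|---|---|---|---|---|---|
| $(n,k)$ | (4,2) | (8,2) | (12,4) | (14,10) | (16,10) |
| $d_k$ | 6 | 28 | 495 | 1001 | 8008 |
| $n(n-1)/2$ | 6 | 28 | 66 | 91 | 120 |
| $D_0(d_k)$ | 8 | 105 | 122265 | 500500 | 8018010 |
| $d_k(d_k-1)/2$ | 15 | 378 | 122265 | 500500 | 32060028 |

In the LiH and H₂O subspaces, no exact real ansatz has a smaller DLA than fully connected RBS gates.

## 5 CONCLUSION AND LIMITATION

For ansätze with at least one local gate, worst-case ground state energy estimation at small inverse-polynomial error requires DLA dimension $d_k^{1+o(1)}$. The saving over unitary approximation is quadratic and no larger. For real ansätze at zero error, the saving is a constant factor.

These results concern one ansatz for all of $\mathcal F$. Our hard Hamiltonians are not Coulomb Hamiltonians, and an ansatz tailored to one molecule can be much smaller. We bound the DLA dimension, not the number of gates. The constants $C$ and $k_0$ are large. It remains open whether Theorem 3.3 holds at constant error or without the contrast assumption, and whether local gates alone can attain Theorem 3.4.

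# A RELATED WORKS

**Universality and reachability.** Bai & Marvian (2023), Yan et al. (2024b) and Stergiou & Sawaya (2026) identify HW preserving gate sets that generate algebras of dimension $\Theta(d_k^2)$. The closest necessary condition we know is due to Oh et al. (2026): the initial and target states must have equal weight in every invariant operator subspace. Ngairangbam & Spannowsky (2026) study dimensional obstructions for generic reference states. These conditions test a given ansatz, whereas we minimize over ansätze for the two-body family. Albertini & D'Alessandro (2003) used the classification of transitive sphere actions to characterize state controllability. The new step in Theorem 3.6 is that two-body ground states already force transitivity.

**Lower bounds for fermionic ground states.** Anschuetz et al. (2024) prove polynomial lower bounds on the size of ansätze for random fermionic Hamiltonians by a covering argument. Liu et al. (2007) prove QMA-hardness of the two-body problem. Hardness does not directly bound the DLA in our model, where the depth, the initial state and the generators need not have short descriptions.

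**Techniques.** The signs in Lemma B.1 combine sparse parity checks at all scales (Naor & Naor, 1993) with tabulation hashing (Siegel, 2004). Phase states with bounded independence appear in Brakerski & Shmueli (2019), and Bouland et al. (2024) embed phase states in ground states. Lemma B.2 uses a Feynman–Kitaev clock with a large penalty (Kempe et al., 2006) and a weighted endpoint (Caha et al., 2018). Lemma B.5 is motivated by the limits of entanglement embezzlement (van Dam & Hayden, 2003) and uses the matrix multiplicative weights potential (Arora & Kale, 2007). The random subspaces in Apx. C follow the method of Figiel et al. (1977).

# B DETAILED PROOF FOR THE LOWER BOUND

For unit vectors, write $\operatorname{dist}(\phi,\chi)=\big\||\phi\rangle\langle\phi|-|\chi\rangle\langle\chi|\big\|_1=2\sqrt{1-|\langle\phi|\chi\rangle|^2}$.

### B.1 Independent Signs from Short Programs

A *program* has $m$ read-only input bits and $t$ work bits. Each step either adds an input bit to a work bit modulo two, or multiplies a running sign by a $\pm1$-valued function of the work bits. The program *computes* $s$ if, on input $x$ and with zero work bits, it ends with zero work bits and sign $s(x)$.

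**Lemma B.1** *For fixed $t$ and $m\ge2$, there is a random function $s:\{0,1\}^m\to\{\pm1\}$ with uniform, $t$-wise independent values, every outcome of which is computed in $O_t(m\log^{t+1}m)$ steps.*

*Proof.* Let $N=\lceil C_t\ln(m+1)\rceil$ with $C_t$ large. For each sequence $\lambda_1\le\dots\le\lambda_t\le m$ of powers of two, build a forest with $N\lambda_i$ nodes on level $i$. Each node on level $i-1$ has $\lambda_i/\lambda_{i-1}$ children. Give each node on level $i$ a linear form over $\mathbb F_2$ that contains each variable independently with probability $1/(2\lambda_i)$.

Consider vectors $u_1,\dots,u_t$ with $u_i$ of weight in $[\lambda_i,2\lambda_i)$. A form on level $i$ equals one at $u_i$ with probability at least $(1-e^{-1})/2>1/4$. Call a node *good* if this happens at the node and at all its ancestors.

Suppose a fraction at least $8^{-(i-1)}$ of level $i-1$ is good, with no condition when $i=1$. By the Chernoff bound, a fraction at least $8^{-i}$ of level $i$ is good, except with probability $\exp(-8^{-i}N\lambda_i/4)$. There are at most $(m+1)^{2t\lambda_i}$ choices of $u_1,\dots,u_i$. So for large $C_t$, with probability above $1/2$, every choice has a good leaf. The expected total size of the forms is $tNm/2$. By Markov's inequality we can fix forms that have this property and total size at most $tNm$.

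For each leaf $v$ of each forest, let $h_v(x)\in\mathbb F_2^t$ list the values of the forms on its path. Choose independent uniformly random functions $g_v:\mathbb F_2^t\to\{\pm1\}$, and put $s(x)=\prod_vg_v(h_v(x))$.

Each value of $s$ is uniform. Take distinct $x_1,\dots,x_j$ with $2\le j\le t$. Repeat the differences $x_1+x_i$, $i>1$, to obtain $t$ vectors, and sort them by weight. A good leaf $v$ in the corresponding forest has $h_v(x_1)\ne h_v(x_i)$ for all $i>1$. Thus one independent sign occurs exactly once in $\prod_is(x_i)$, and this product has mean zero. This proves $t$-wise independence.

To compute $s$, traverse each forest depth first. Add the form of a level-$i$ node to work bit $i$ on entering and on leaving the node, and apply $g_v$ at each leaf. This takes $O_t(Nm)$ steps for each of at most $(1+\log_2m)^t$ forests. ∎

### B.2 Two-Body Hamiltonians for Signed Determinants

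Fix $t$ and let $n$ be large. Put

$$q=\lceil n^{2/5}\rceil,\qquad\ell=(2^{t+1}+1)q^2+1,\qquad m=n-\ell.$$

The first $\ell$ orbitals are *clock* orbitals and the other $m$ are *data* orbitals. A real $m\times(k-2)$ matrix $Q$ with orthonormal columns defines a Slater determinant $|\alpha\rangle=\sum_x\alpha_x|x\rangle$ on the data orbitals. Here $\alpha_x=\det Q_x$ is the minor on the rows selected by $x$.

**Lemma B.2** *There is a clock string $z$ of weight two with the following property. Let $s$ be computed in at most $q^3$ steps, let $0<\delta<1$, and put $\phi_s=|z\rangle\otimes\sum_xs(x)\alpha_x|x\rangle$. Then for some $H\in\mathcal F$, every unit vector $\chi$ of energy at most $E_0(H)+(\delta/n)^{21}$ has $\operatorname{dist}(\chi,\phi_s)\le\delta$.*

*Proof.* **The clock.** Pad the program to $q^3$ steps, and index the steps $\tau$ by triples $(i,j,l)\in[q]^3$. Split the clock orbitals into two groups:

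- Group $A$ has the orbitals $(\mathrm{in},i,l,w)$ and $(\mathrm{out},j,l,w)$, where $w\in\{0,1\}^t$.
- Group $B$ has the orbitals $(i,j)$ and one more orbital $*$.

With one particle in each group, the state space is a tensor product of $A$, $B$ and the data. A hop within one of the three acts only on its own factor. The *legal* clock states are

$$\begin{aligned}|0,w\rangle&=|(\mathrm{in},1,1,w);*\rangle,\\|2\tau-1,w\rangle&=|(\mathrm{in},i,l,w);(i,j)\rangle,\\|2\tau,w\rangle&=|(\mathrm{out},j,l,w);(i,j)\rangle.\end{aligned}$$

Put $T=2q^3\le n^2$ and $|z\rangle=|T,0\rangle$. Let $\Pi$ project onto the states with a legal clock. With $N_A,N_B$ the particle numbers of the groups, define

$$H_{\rm pen}=(N_A-1)^2+(N_B-1)^2+\sum_{\text{illegal }(\mu,\nu)\in A\times B}\hat n_\mu\hat n_\nu.$$

This two-body operator vanishes on legal states, dominates $I-\Pi$, and has norm at most $3n^2$.

**The Hamiltonian.** Let $V_{2\tau}$ be step $\tau$, viewed as an orthogonal operator on the work bits and the data. Let $V_{2\tau-1}=I$. Each entry $\langle w'|V_{2\tau}|w\rangle$ is one of $0,\pm1,\hat n_\mu,1-\hat n_\mu$. Hence

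$$K_\tau=\sum_{w,w'}\langle w'|V_{2\tau}|w\rangle\,a^\dagger_{(\mathrm{out},j,l,w')}a_{(\mathrm{in},i,l,w)}$$

is two-body. It does not move the particle in $B$. Its source and target can both be legal only if that particle is at $(i,j)$. Therefore $\Pi K_\tau\Pi=|2\tau\rangle\langle2\tau-1|\otimes V_{2\tau}$.

On the data orbitals put $h=\sum_{\mu,\nu}(I-QQ^\top)_{\mu\nu}a_\mu^\dagger a_\nu$. It has nonnegative integer spectrum, and its kernel on $k-2$ particles is spanned by $|\alpha\rangle$. Set $\omega=\delta/(6n)$. For a legal vector $\xi=\sum_u|u\rangle\otimes\xi_u$, define

$$\mathcal Q(\xi)=\langle\xi_0|h+\mathbf 1_{w\ne0}|\xi_0\rangle+\sum_{u=1}^{T-1}\|\xi_u-V_u\xi_{u-1}\|^2+\|\omega\xi_T-V_T\xi_{T-1}\|^2.\tag{8}$$

This is the restriction to legal states of the quadratic form of a Hermitian real two-body operator $H'$. Indeed, the term with $h$ comes from $\hat n_*h$, and the cross terms with even $u$ come from the $K_\tau$ and their adjoints. All other terms involve only the two clock particles. Moreover $\|H'\|\le n+O_t(q^3)\le n^2$.

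Let $\tilde H=H'+32n^6\omega^{-8}H_{\rm pen}$ and $W_u=V_u\cdots V_1$. The form $\mathcal Q$ vanishes when $\xi_u=\omega W_u|0,\alpha\rangle$ for $u<T$ and $\xi_T=W_T|0,\alpha\rangle$. Hence $E_0(\tilde H)\le0$.

**Low-energy states.** Suppose $\langle\chi|\tilde H|\chi\rangle\le\omega^4/2$. Put $\xi=\Pi\chi$ and $\beta=\|\chi-\xi\|$. The penalty energy is at most $2n^2$, so $\beta\le\omega^4/(4n^2)$. It follows that

$$\mathcal Q(\xi)\le\langle\chi|H'|\chi\rangle+2n^2\beta\le\omega^4.$$

Let $\zeta_u=W_u^\dagger\xi_u$, and let $\Pi_0$ project onto $|0,\alpha\rangle$. Eq. 8 and Cauchy–Schwarz give

$$\|(I-\Pi_0)\zeta_0\|\le\omega^2,\qquad\|\zeta_u-\omega\zeta_T\|\le\sqrt T\omega^2\le\omega\quad(u<T).$$

So $\|\zeta_u\|\le2\omega$ for $u<T$, and $\|(I-\Pi_0)\zeta_T\|\le2\sqrt T\omega$. Since $\phi_s=|T\rangle\otimes W_T|0,\alpha\rangle$,

$$1-|\langle\phi_s|\chi\rangle|^2\le\beta^2+8T\omega^2\le9n^2\omega^2=\delta^2/4.$$

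Finally, $H=\tilde H/(100n^8\omega^{-8})$ lies in $\mathcal F$. The energy threshold becomes $\omega^{12}/(200n^8)$, which exceeds $(\delta/n)^{21}$ for large $n$. ∎

### B.3 A Spread-Out Determinant

**Lemma B.3** *Fix integers $p,t\ge1$. For large $k$, the matrix $Q$ can be chosen so that $\max_x\alpha_x^2\le d^{-1+2/p}$.*

*Proof.* Put $k'=k-2$ and $d'=\binom m{k'}$. Apply Gram–Schmidt to a standard Gaussian $m\times k'$ matrix, writing $G=QR$. The factors are independent, and $\det G_x=\alpha_x\det R$. Both $(\det G_x)^2$ and $(\det R)^2$ are products of independent chi-squared variables, with $1,\dots,k'$ and $m-k'+1,\dots,m$ degrees of freedom respectively. Taking moments,

$$\mathbb E\,\alpha_x^{2p}=\prod_{i=0}^{p-1}\prod_{j=1}^{k'}\frac{j+2i}{m-k'+j+2i}\le\prod_{i=0}^{p-1}\frac{\binom{k'+2i}{2i}}{d'}\le\frac{n^{p^2}}{(d')^{p}}.$$

Summing over $x$ shows that some $Q$ has $\max_x\alpha_x^2\le n^p(d')^{-1+1/p}$.

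For large $n$ we have $m-k\ge n/4$, so

$$\frac d{d'}\le n^2\prod_{i=0}^{k'-1}\frac{n-i}{m-i}\le n^2e^{4k\ell/n}.$$

Since $\ell=o(n)$ and $d\ge2^k$, Eq. 6 shows that both $d/d'$ and $n^p$ are $d^{o(1)}$. ∎

### B.4 Hiding the Signs from a Small Algebra

We use the following published inequality. Let $p$ be even, let the $s_x$ be independent uniform signs, and let the $B_{xy}$ be complex matrices of equal size. Then

$$\Big(\mathbb E\Big\|\sum_{x\ne y}s_xs_yB_{xy}\Big\|_p^p\Big)^{1/p}\le C_p\max_{1\le i\le4}\|M_i\|_p.\tag{9}$$

Here $M_1$ and $M_2$ list all the $B_{xy}$ in one block column and one block row, while $M_3=(B_{xy})_{x,y}$ and $M_4=(B_{yx})_{x,y}$. Eq. 9 combines decoupling (Foucart & Rauhut, 2013, Theorem 8.11) with the noncommutative Khintchine inequality of order two (Haagerup & Pisier, 1993; Rauhut, 2010, Theorem 6.22). The expectation is that of a polynomial of degree $2p$, so $2p$-wise independence suffices.

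**Lemma B.4** *Let $D=\dim\mathcal X\le d$ and let $p$ be even. Let $\alpha$ be a real unit vector with all $\alpha_x^2\le\kappa$, and let the $s_x$ be $2p$-wise independent uniform signs. Put $\phi_s=\sum_xs_x\alpha_x|x\rangle$ and $\rho=\sum_x\alpha_x^2|x\rangle\langle x|$. Then*

$$\mathbb E\sup_{X\in\mathcal X,\ \|X\|\le1}\big|\langle\phi_s|X^2|\phi_s\rangle-\operatorname{Tr}\rho X^2\big|\le(C_p+2)\,d^{1+2/p}\kappa\,(D/d)^{1/3}.\tag{10}$$

*Proof.* Take a Hilbert–Schmidt orthonormal basis $X_1,\dots,X_D$ of $\mathcal X$. The operator $S=\sum_iX_i^2$ has trace $D$ and does not depend on the basis. It therefore commutes with $\mathbb G$ and with $\mathcal X$. Put $\Lambda=(D/d)^{2/3}\le1$, and let $P$ project onto the eigenvalues of $S$ that are at most $\Lambda$.

The rank of $I-P$ is at most $D/\Lambda$, and $0\preceq(I-P)X^2\preceq I-P$. So $(I-P)X^2$ contributes to Eq. 10 at most

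$$2\operatorname{Tr}\rho(I-P)\le2\kappa D/\Lambda=2\kappa d(D/d)^{1/3}.$$

For the part $PX^2$, put $Z_i=PX_i\operatorname{diag}(\alpha)$. For all $c\in\mathbb C^D$,

$$\sum_iZ_iZ_i^\dagger\preceq\kappa\Lambda I,\qquad\sum_iZ_i^\dagger Z_i\preceq\kappa\Lambda I,\qquad\Big\|\sum_ic_iZ_i\Big\|_2^2\le\kappa|c|^2.\tag{11}$$

Define $D\times D$ matrices by $(B_{xy})_{ij}=\langle x|Z_i^\dagger Z_j|y\rangle$, and let $\Gamma=\sum_{x\ne y}s_xs_yB_{xy}$. If $X=\sum_ic_iX_i$ has norm at most one, then $|c|^2\le d$ and

$$\big|\langle\phi_s|PX^2|\phi_s\rangle-\operatorname{Tr}\rho PX^2\big|=|c^\top\Gamma c|\le d\,\|\Gamma\|.$$

Eq. 11 bounds the four matrices in Eq. 9:

- For a unit vector $c$, we have $\|M_1c\|^2=\sum_i\|Z_i^\dagger\sum_jc_jZ_j\|_2^2\le\kappa^2\Lambda$. Since $B_{xy}^\dagger=B_{yx}$, also $\|M_2\|=\|M_1\|$.
- Let $\sum_i\|u_i\|^2=\sum_j\|v_j\|^2=1$. The form of $M_3$ is $\langle\sum_iZ_iu_i,\sum_jZ_jv_j\rangle$, whose modulus is at most $\kappa\Lambda$.
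- The form of $M_4$ is $\sum_{i,j}\langle Z_i\bar v_j,Z_j\bar u_i\rangle$. By Cauchy–Schwarz, its modulus is also at most $\kappa\Lambda$.

All four have operator norm at most $\kappa\sqrt\Lambda$ and rank at most $d^2$. Hence $\mathbb E\|\Gamma\|\le C_pd^{2/p}\kappa(D/d)^{1/3}$, and Eq. 10 follows. ∎

### B.5 The Entropy Potential

**Lemma B.5** *Let $0\preceq Y\preceq I$, let $\rho$ be a diagonal density matrix, and let $\phi$ be a unit vector. Suppose that*

*(a) $|\langle\phi|UYU^\dagger|\phi\rangle-\operatorname{Tr}\rho UYU^\dagger|\le\delta$ for every $U\in\mathbb G$;*

*(b) for every $x$, some $U_x\in\mathbb G$ has $\operatorname{dist}(U_x|x\rangle,\phi)\le\delta$.*

*Let $v$ be the variance of $\langle x|Y|x\rangle$ when $x$ is drawn with probability $\rho_{xx}$. Then for every integer $L\ge1$,*

$$v\le\frac{2\ln d}L+4\delta L.\tag{12}$$

*Proof.* For Hermitian $Z$ define

$$\Phi(Z)=\langle\phi|Z|\phi\rangle-\ln\operatorname{Tr}e^Z.$$

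Then $\Phi\le0$ and $\Phi(0)=-\ln d$. Put $c_x=\langle x|Y|x\rangle-\operatorname{Tr}\rho Y$, so that $|c_x|\le1$, $\mathbb Ec_x=0$ and $\mathbb Ec_x^2=v$.

Suppose $Z$ is a combination of fewer than $L$ conjugates of $Y$ under $\mathbb G$, with coefficients in $[-1,1]$. Then $Z_x=U_x(Z+c_xY)U_x^\dagger$ is such a combination with one more term. By (b) and then (a),

$$\mathbb E\langle\phi|Z_x|\phi\rangle\ge\operatorname{Tr}\rho Z+v-\delta L\ge\langle\phi|Z|\phi\rangle+v-2\delta L.$$

Let $f(c)=\operatorname{Tr}e^{W}$ with $W=Z+cY$. Hölder's inequality gives

$$f''(c)=\int_0^1\operatorname{Tr}\big(e^{uW}Ye^{(1-u)W}Y\big)\,du\le f(c).$$

Thus $(\ln f)''\le1$, and Taylor's theorem gives $\mathbb E\ln\operatorname{Tr}e^{Z_x}\le\ln\operatorname{Tr}e^Z+v/2$.

Some $x$ therefore has $\Phi(Z_x)\ge\Phi(Z)+v/2-2\delta L$. Starting from $Z=0$ and repeating $L$ times yields $L(v/2-2\delta L)\le\ln d$. ∎

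### B.6 Proof of Theorem 3.3

We show that $C=240$ works. Assume $\gamma<1$, and suppose that $\dim\mathfrak g<d^{1-\gamma}$. Fix an even $p\ge24/\gamma$ and set

$$t=2p,\qquad\delta=n^{-2b-7},\qquad L=n^{b+4}.$$

Throughout, $k$ is large in terms of $\gamma$ and $b$. Choose $X$ attaining Eq. 2 and put $Y=X^2$. Take $Q$ from Lemma B.3 and $s$ from Lemma B.1. The programs have fewer than $q^3$ steps, so Lemma B.2 applies to every outcome $\phi_s$. All these states have the same diagonal $\rho$, with entries at most $\kappa=d^{-1+2/p}\le1/2$.

**Placing the clock.** Let $\mathcal E_j$ be the mean of $(Y_{xx}-Y_{x'x'})^2$ over pairs at Hamming distance $2j$. For $1\le j\le k-1$, two strings at distance two have a common string at distance $2j$: take $k-j$ of their shared ones and $j$ positions where both are zero. Applying a random permutation and the triangle inequality in $L^2$ gives $\mathcal E_1\le4\mathcal E_j$. The same argument along a path gives $\mathcal E_i\le i^2\mathcal E_1$. Hence

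$$2\sigma(\mathfrak g)\le\max_i\mathcal E_i\le4k^2\mathcal E_j\qquad(1\le j\le k-1).$$

Two independent samples from $\rho$ differ with probability at least $1/2$, and they always share the clock particles. Averaging over relabellings of the orbitals therefore gives one for which the variance in Lemma B.5 satisfies

$$v\ge\frac{\sigma(\mathfrak g)}{8k^2}\ge\tfrac12n^{-b-2}.\tag{13}$$

A relabelling preserves $\mathcal F$ and permutes the basis states up to fixed signs. We apply it to all the $\phi_s$ and their Hamiltonians.

**Condition (a).** We have $\dim\mathcal X\le2d^{1-\gamma}\le d$. The right side of Eq. 10 is $O_p(d^{4/p-\gamma/3})=O_p(d^{-\gamma/6})$, which is below $\delta$ by Eq. 6. Fix an outcome $\phi=\phi_s$ for which the supremum is at most $\delta$. Since $UYU^\dagger=(UXU^\dagger)^2$ and $UXU^\dagger\in\mathcal X$, condition (a) holds.

**Condition (b).** The error is at most $n^{-240b}<(\delta/2n)^{21}$. By Lemma B.2, some $U\in\mathbb G$ has $\operatorname{dist}(U\psi_0,\phi)\le\delta/2$. Each $|x\rangle$ is the unique ground state of $k^{-1}\sum_{\mu:x_\mu=0}\hat n_\mu\in\mathcal F$, with gap $1/k$. So some $U'_x\in\mathbb G$ has $\operatorname{dist}(U'_x\psi_0,|x\rangle)\le\delta/2$. Then $U_x=U(U'_x)^{-1}$ satisfies (b).

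Since $\ln d\le n$, Lemma B.5 gives $v\le6n^{-b-3}$. This contradicts Eq. 13 for $n>12$. ∎

# C DETAILED PROOF FOR THE CONSTRUCTION

*Proof of Theorem 3.4.* Take an $\epsilon/4$-net of $\mathcal F$ in operator norm with at most $(12/\epsilon)^{n^4}$ elements. Let $\Psi$ consist of one real ground state of each element, together with the Hartree–Fock state. Put $\theta=\sqrt\epsilon/4$ and $N=\lfloor\theta^2d/(12n)\rfloor$. By Eq. 6, $N\ge1$ for large $k$.

Write $\mathbb R^d=F_0\oplus(\mathbb R^2\otimes F_1)$. Here $F_0$ is spanned by the strings whose first two bits agree, and $\mathbb R^2$ is spanned by $|01\rangle$ and $|10\rangle$. For $n\ge6$, both $F_0$ and $F_1$ have dimension at least $d/n$. The RBS generator vanishes on $F_0$ and acts as $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)\otimes I$ on the other summand.

Let $F$ be either $F_0$ or $F_1$, of dimension $M$. Split it into $N$ orthogonal blocks whose dimensions $M_j$ differ by at most one. Call a vector *flat* if its block components have equal norm.

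For a uniformly random unit vector $u\in F$, the variable $\|u_j\|^2$ has mean $M_j/M$ and variance at most $2M_j/M^2$. The Euclidean distance $\Delta(u)$ to the flat unit vectors therefore satisfies

$$\mathbb E\Delta^2=\sum_j\mathbb E\big(\|u_j\|-N^{-1/2}\big)^2\le N\sum_j\mathbb E\big(\|u_j\|^2-N^{-1}\big)^2\le\frac{2N}M+\frac{N^2}{M^2}\le\frac{\theta^2}4.$$

A 1-Lipschitz function on the unit sphere of $\mathbb R^M$ exceeds its mean by $\tau$ with probability at most $2e^{-c_0M\tau^2}$, for an absolute $c_0>0$ (Vershynin, 2018, Theorem 5.1.4). Hence $\Delta>\theta$ has probability at most $2\exp(-c_0d\theta^2/(4n))$.

Rotate the two splittings uniformly at random. Each vector of $\Psi$ has one component in $F_0$ and two in $F_1$. By Eq. 6, a union bound over the at most $3|\Psi|$ normalized nonzero components succeeds for large $k$. Fix splittings for which all of them have $\Delta\le\theta$, and define

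$$V_j=F_{0,j}\oplus(\mathbb R^2\otimes F_{1,j}),\qquad\mathfrak g=\bigoplus_{j=1}^N\mathfrak{so}(V_j).$$

This algebra contains the RBS generator. We extend that generator to a basis of $\mathfrak g$ and use the basis as the gate set. The dimension is at most $N(d/N+3)^2/2=O(nd/\epsilon)$.

Replace the three components of a vector in $\Psi$ by the nearest flat vectors of the same norms. This moves it by at most $\theta$, to a vector with norm $N^{-1/2}$ in every $V_j$. The group $\prod_jSO(V_j)$ is transitive on such vectors. So the Hartree–Fock state can be moved to within Euclidean distance $2\theta$ of any member of $\Psi$.

The energy error on the net is then at most $2(2\theta)^2=\epsilon/2$. Passing from the net to $\mathcal F$ adds at most $\epsilon/2$. ∎

# D DETAILED PROOF FOR THE EXACT MINIMUM

We use the classification of Montgomery & Samelson (1943) and Borel (1949; 1950). For $d\ge6$, a closed connected subgroup of $SO(d)$ is transitive on the unit sphere exactly when, up to orthogonal conjugation, it is one of the following in its standard action:

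- $SO(d)$;
- $U(d/2)$ or $SU(d/2)$, when $2\mid d$;
- $Sp(d/4)$, $Sp(d/4)U(1)$ or $Sp(d/4)Sp(1)$, when $4\mid d$;
- $G_2$, $\mathrm{Spin}(7)$ or $\mathrm{Spin}(9)$, when $d=7,8,16$ respectively.

*Proof of Theorem 3.6.* The three values in Eq. 7 are the dimensions of $SO(d)$, $SU(d/2)$ and $Sp(d/4)$. These groups are transitive, and every $H\in\mathcal F$ has a real ground state. So the values are attained.

Conversely, take a real ansatz with zero error, and let $K$ be the closure of $\mathbb G$. The compact set $\mathcal O=K\psi_0\cup K(-\psi_0)$ contains every real nondegenerate ground state of a Hamiltonian in $\mathcal F$, and all limits of such states.

Fix distinct strings $x,y$. Pair the orbitals $\mu_1,\dots,\mu_j$ occupied only in $x$ with the orbitals $\nu_1,\dots,\nu_j$ occupied only in $y$. Define

$$X_i=a_{\mu_i}^\dagger a_{\nu_i}+a_{\nu_i}^\dagger a_{\mu_i},\qquad Z_i=\hat n_{\mu_i}-\hat n_{\nu_i},$$

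$$H_{\rm pen}=\sum_i(\hat n_{\mu_i}+\hat n_{\nu_i}-1)^2+\sum_{\mu:\,x_\mu=y_\mu=1}(1-\hat n_\mu).$$

The penalty commutes with all $X_i$ and $Z_i$. Its kernel has the basis $\prod_{i\in S}X_i|x\rangle$, $S\subseteq[j]$, on which these operators act as the Pauli matrices of $j$ qubits. The all-zero and all-one states are $|x\rangle$ and $\pm|y\rangle$.

For $\lambda>0$ and $|\beta|\le1$, consider the two-body Hamiltonian

$$H_{\lambda,\beta}=-\sum_{i=1}^{j-1}Z_iZ_{i+1}-\beta Z_1-\lambda\sum_iX_i+JH_{\rm pen},$$

with $J$ large enough that its ground states lie in the kernel of $H_{\rm pen}$. By Perron–Frobenius the ground state is unique and has positive amplitudes in the above basis. It depends continuously on $\beta$ and belongs to $\mathcal O$.

At $\lambda=0$, every qubit configuration other than the two constant ones lies at least two above the minimum energy. So as $\lambda\to0$, the ground state approaches the plane of $|x\rangle$ and $|y\rangle$, uniformly in $\beta$. It tends to $|x\rangle$ at $\beta=1$ and to $\pm|y\rangle$ at $\beta=-1$. By the intermediate value theorem, every point of the quarter circle between them is a limit of ground states.

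This arc is connected and lies in $\mathcal O$, so it lies in the single orbit $K|x\rangle$. That orbit is an embedded submanifold of the sphere, and its tangent space at $|x\rangle$ contains $|y\rangle$. Since $y\ne x$ was arbitrary, the orbit has dimension $d-1$. It is open and closed in the sphere, so $K$ is transitive.

Let $\mathfrak k$ be the Lie algebra of $K$. By continuity $K$ normalizes $\mathfrak g$, so $\mathfrak g$ is an ideal of $\mathfrak k$. Its orthogonal complement in $\mathfrak k$ commutes with $\mathbb G$, and hence with $K$. Therefore $[\mathfrak k,\mathfrak k]\subseteq\mathfrak g$.

None of $7,8,16$ equals $\binom nk$ with $2\le k\le n-2$. By the classification, $\mathfrak g$ contains $\mathfrak{so}(d)$, $\mathfrak{su}(d/2)$ or $\mathfrak{sp}(d/4)$. For $d\ge6$ their dimensions decrease in this order, which gives Eq. 7. ∎
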